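# Irrelevant variance covariates make the Gaussian likelihood robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle theory for heteroscedastic regression treats spurious covariates in the variance model as something to be screened out. We ask what they do to the estimate of the mean when they are left in. We fit a linear mean and a log-linear variance by Gaussian maximum likelihood, with $\gamma n$ irrelevant Gaussian covariates in the variance model, for any $0<\gamma<1$. The errors are symmetric and unimodal, and may be Cauchy. With probability tending to one the non-convex likelihood has exactly one stationary point. The mean estimate there is $\sqrt n$-consistent and asymptotically normal, with an explicit covariance. For Gaussian errors, stopping the reweighting iteration early is strictly better than maximizing the likelihood. For kurtosis above five and small $\gamma$, the overfitted weights are better than the true ones. We also find the sharp range of $\gamma$ in which the estimator resists a given fraction of gross errors on a common scale. At $\gamma\approx0.304$ it resists every fraction below one half.

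## 1 Introduction

Weighted least squares needs a model for the variances, and one rarely knows which covariates belong in it. Consider the model of Harvey (1976),
$$
y_i=x_i'\beta^\star+\sigma_i\epsilon_i,\qquad 2\log\sigma_i=u_i'\theta_u^\star,\qquad i=1,\dots,n, \tag{1}
$$
where $x_i\in\mathbb R^s$ and $u_i\in\mathbb R^t$ may share coordinates. Sharpnack and Kolar (2014) study a procedure, HIPPO, that fits the mean, fits the variances to the residuals, and refits the mean with the resulting weights. They assume Gaussian errors and supports well below $\sqrt n$ in size. They show that a local minimizer which discards every irrelevant covariate is as accurate as the oracle that knows the $\sigma_i$, and they recommend stopping after one reweighting.

Their simulations point to a situation that this theory does not describe. The precision of the selected variance model lies between 0.20 and 0.63 in their Table 1, so much of that model is noise. Reweighting nevertheless improves the mean estimate greatly. This leads to the question of the present paper: *what do irrelevant variance covariates do to the estimate of the mean?*

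One expects them to make the weights noisy, and they do. They also let each observation raise its own fitted variance, so that a large residual lowers its own weight. We determine the combined effect when the number of irrelevant covariates is proportional to $n$.

We make four contributions. First, we show that the likelihood has a single stationary point, and we derive the normal limit of the mean estimate. The errors need not have a mean. Second, we give the limit after each finite number of reweightings, which determines when to stop. Third, we compare with the oracle, and find that the sign of the comparison for small $\gamma$ changes at kurtosis five. Fourth, we locate two phase transitions for resistance to gross errors.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. The variable $N$ is standard normal and independent of everything else, and $\Phi$ is its distribution function. Positive constants $c,C$ may change between lines and, unless we say otherwise, do not depend on $n$.

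An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$. We write $\xi=\tilde O(a_n)$ if $|\xi|\le n^\eta a_n$ w.o.p. for every $\eta>0$. Such bounds are uniform in auxiliary indices, so they survive maxima over polynomially many terms. The weaker statement $\xi=\tilde O_{\mathbb P}(a_n)$ means that $\xi=O_{\mathbb P}(n^\eta a_n)$ for every $\eta>0$.

### 1.2 Related work

**Estimated weights.** With a fixed number of variance parameters and light tails, estimating the weights has only a second-order effect. Rothenberg (1984) and Carroll, Wu and Ruppert (1988) give expansions. In the latter, both the error distribution and the number of cycles matter, and our Theorem 3 is a high-dimensional counterpart of that calculation. Sparse variance models are treated by Daye, Chen and Li (2012), Kolar and Sharpnack (2012) and Sharpnack and Kolar (2014).

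The closest results with proportionally many variance parameters concern replicated designs, with one variance for each small group. See Neyman and Scott (1948), Fuller and Rao (1978), Carroll and Cline (1988) and Chen and Shao (1993). The loss of efficiency under normality and the advantage of finitely many iterations are both known there. In those designs the variance fit separates over groups and has a closed form. Our fit couples all observations, needs no replicates, and has a finite limiting variance even when there are almost as many variance parameters as observations.

**Proportional asymptotics.** For a fixed mean, the variance fit is a convex M-estimator. Our scalar equations have the form found by El Karoui et al. (2013), Donoho and Montanari (2016) and Thrampoulidis, Abbasi and Hassibi (2018). We use the leave-one-out method of El Karoui (2018), and our uniqueness argument follows the Hilbert space viewpoint of Bellec and Koriyama (2023). Zhou, Venkataramanan and Zou (2026) analyze Huber regression with many mean parameters and heteroscedastic errors. These works describe the high-dimensional estimate in a convex problem. We need the $n^{-1/2}$ fluctuations of a second parameter and the global shape of a non-convex objective.

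**Robustness.** Kendall and Gal (2017) observed that a flexible variance model can attenuate outliers in neural networks. Wong-Toi et al. (2023) describe how such fits degenerate. We know of no earlier limit theorem or contamination threshold for this effect in model (1). Subspaces containing no concentrated vectors are a familiar tool in robust regression (d'Orsi, Novikov and Steurer, 2021), and here the irrelevant covariates supply one. Our use of conic geometry follows Amelunxen et al. (2014) and Candès and Sur (2020).

## 2 Methodology

Let $g_i\in\mathbb R^m$ be the irrelevant covariates. Put $z_i=(u_i,g_i)$, $\theta=(\theta_u,\theta_g)$ and $\theta^\star=(\theta_u^\star,0)$. Up to constants, the Gaussian negative log-likelihood is
$$
\ell(\beta,\theta)=\sum_{i=1}^n z_i'\theta+(y_i-x_i'\beta)^2e^{-z_i'\theta}. \tag{2}
$$
It is convex in each argument but not jointly. Starting from $\hat\beta^{(0)}$, one *cycle* has two steps.

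1. Minimize $\ell(\hat\beta^{(k)},\cdot)$ to obtain $\hat\theta^{(k)}$.
2. Minimize $\ell(\cdot,\hat\theta^{(k)})$, by weighted least squares, to obtain $\hat\beta^{(k+1)}$.

One cycle from ordinary least squares is the unpenalized form of HIPPO on the given covariates.

### 2.1 The effective score

The limit theory is expressed through one scalar equation. For $r,\zeta\in\mathbb R$ and $\lambda>0$, let $\mathsf v(r,\zeta,\lambda)$ be the unique root $v$ of
$$
v=\zeta+\lambda(r^2e^{-v}-1). \tag{3}
$$
Here $v$ represents the error in one fitted log-variance. The term $\zeta$ is the error of the prediction made from the other observations, and the second term is the pull of the observation's own residual. Set
$$
v=\mathsf v(\epsilon,b+\alpha N,\lambda),\qquad w=e^{-v},\qquad \psi=w\epsilon,\qquad D=w\epsilon^2,
$$
where $(b,\alpha,\lambda)\in\mathbb R\times(0,\infty)^2$ solves
$$
\mathbb ED=1,\qquad \mathbb E\frac{\lambda D}{1+\lambda D}=\gamma,\qquad \lambda^2\,\mathbb E(D-1)^2=\gamma\alpha^2. \tag{4}
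$$
Finally, define
$$
A=\mathbb E\Big[w\,\frac{1-\lambda D}{1+\lambda D}\Big],\qquad V=\frac{\mathbb E\psi^2}{A^2},\qquad q=1-\frac{A}{\mathbb Ew}. \tag{5}
$$
These numbers depend only on $\gamma$ and the law of $\epsilon$.

The variable $\psi$ plays the part of the score of an M-estimator. By (3), $\psi\sim 2\log|\epsilon|/(\lambda\epsilon)$ as $|\epsilon|\to\infty$. The linear score of least squares has thus become a redescending one.

## 3 Theoretical Guarantees

We work under three assumptions.

**(A1)** The pairs $(x_i,u_i)$ are i.i.d. from a fixed sub-Gaussian law. The first coordinate of $u_i$ is $1$, and $\mathbb Eu_iu_i'$ is nonsingular. For all unit vectors $a$ and all $\tau>0$, $\mathbb P(|a'x_i|\le\tau)\le C\tau^c$.

**(A2)** The errors are i.i.d. and independent of the covariates. Their density is bounded, even, and nonincreasing on $[0,\infty)$. Also $\mathbb E|\epsilon|^c<\infty$ for some $c>0$.

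**(A3)** The $g_i$ are i.i.d. $\mathcal N(0,I_m)$ and independent of the other variables, and $m/n\to\gamma\in(0,1)$.

Assumption (A2) allows Gaussian, Laplace, Student and symmetric stable errors. The mean estimates depend on the variance design only through its column space. Hence (A3) also covers covariates $B_1g_i+B_2u_i$ with $B_1$ invertible, and so allows correlated Gaussian designs.

**Proposition 1.** *Under (A2), system (4) has exactly one solution for each $\gamma\in(0,1)$. It satisfies $A>0$, $0<V<\infty$ and $0<q<1$.*

Put $J=\mathbb E[x_ix_i'/\sigma_i^2]$. When $\mathbb E\epsilon^2=1$, weighted least squares with the true weights has asymptotic covariance $J^{-1}$. We call this estimator the oracle.

### 3.1 The maximum likelihood estimator.

**Theorem 1.** *Assume (A1)–(A3). With probability tending to one, $\ell$ has exactly one stationary point $(\hat\beta,\hat\theta)$, this point is the global minimizer, and the cycles converge to it from every starting value. Moreover,*
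$$
\sqrt n(\hat\beta-\beta^\star)\xrightarrow{\ \mathcal D\ }\mathcal N(0,VJ^{-1}). \tag{6}
$$
*In probability, $\hat\theta_u-\theta_u^\star\to(b,0,\dots,0)$ and $\|\hat\theta_g\|\to\alpha$.*

*Let $\hat B$ be one half of the Hessian of $\beta\mapsto\min_\theta\ell(\beta,\theta)$ at $\hat\beta$, and let $\hat M=\sum_ie^{-2z_i'\hat\theta}(y_i-x_i'\hat\beta)^2x_ix_i'$. Then $n\hat B^{-1}\hat M\hat B^{-1}\to VJ^{-1}$ in probability.*

The simplest case is $x_i=u_i=1$ with Cauchy errors. Without the irrelevant covariates, $\hat\beta$ is the sample mean and is inconsistent. With $\gamma n$ columns of random numbers added to the variance model, the same likelihood gives a $\sqrt n$-consistent estimate, however small $\gamma$ is.

The estimator also extends to a sparse mean, in the sense of local minimizers used by Sharpnack and Kolar.

**Corollary 1.** *Assume (A1)–(A3), and suppose that $\beta^\star$ has no zero entries. Enlarge the mean model by polynomially many uniformly sub-Gaussian covariates, keeping the whole design independent of the errors. Add $2n\sum_j\rho(|\beta_j|)$ to (2), where $\rho$ is the SCAD penalty at level $n^{-a}$ and $0<a<1/2$. With probability tending to one, $(\hat\beta,\hat\theta)$ padded with zeros is a local minimizer.*

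### 3.2 Stopping after finitely many cycles.

**Theorem 2.** *Assume (A1)–(A3) and $\hat\beta^{(0)}-\beta^\star=O_{\mathbb P}(n^{-1/2})$. For each fixed $k$,*
$$
\hat\beta^{(k)}=q^k\hat\beta^{(0)}+(1-q^k)\hat\beta+o_{\mathbb P}(n^{-1/2}). \tag{7}
$$
*Suppose that $\mathbb E\epsilon^2=1$ and that $\hat\beta^{(0)}$ is ordinary least squares, with asymptotic covariance $\Omega_0$. Then $\sqrt n(\hat\beta^{(k)}-\beta^\star)$ is asymptotically $\mathcal N(0,\Omega_k)$, where*
$$
\Omega_k=q^{2k}\Omega_0+\big\{2q^k(1-q^k)/A+(1-q^k)^2V\big\}J^{-1}. \tag{8}
$$
*For standard Gaussian errors, $A=1$ and $V>1$, and*
$$
\Omega_k=J^{-1}+q^{2k}(\Omega_0-J^{-1})+(1-q^k)^2(V-1)J^{-1}. \tag{9}
$$
*In this case $VJ^{-1}-\Omega_k$ is positive definite for all sufficiently large $k$.*

Under the Gaussian model, then, maximum likelihood is strictly dominated by its own iterates. For a contrast $a'\beta^\star$, let $e=a'\Omega_0a/a'J^{-1}a$ be the inefficiency of ordinary least squares. By (9), the best $k$ is the one for which $q^k$ is nearest to $(V-1)/(V+e-2)$.

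### 3.3 Comparison with the true weights.

**Theorem 3.** *Assume (A1), (A2) and $\mathbb E\epsilon^2=1$, and let $\kappa=\mathbb E\epsilon^4\le\infty$. As $\gamma\to0$,*
$$
\frac{V-1}{\gamma}\to5-\kappa,\qquad \frac q\gamma\to2,\qquad \Omega_k=VJ^{-1}+o(\gamma)\quad\text{for each }k\ge1.
$$

If $\kappa>5$ and $\gamma$ is small, both maximum likelihood and a single cycle beat the oracle in every direction. This covers Laplace errors, and Student errors with degrees of freedom strictly between 2 and 7. The Gauss–Markov theorem is not contradicted, because the estimators are nonlinear.

For Gaussian errors, one cycle beats maximum likelihood exactly when $q(e-1)<(2-q)(V-1)$. For small $\gamma$, one cycle is therefore the better of the two when $e<3$ and the worse when $e>3$.

### 3.4 Gross errors.

Let $O\subset\{1,\dots,n\}$ be non-random, with $|O|/n\to\nu\in(0,1)$. Replace $y_i$ by $Mh_i$ for $i\in O$, where the $h_i$ are nonzero and may depend on all the data. We say that the estimator *resists* $O$ if the following holds for every such $h$: the minimum of (2) is attained for all large $M$, and the minimizing values of $\beta$ stay bounded as $M\to\infty$.

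Let $a_\nu>0$ solve $(1-\nu)a=\nu\,\mathbb E(N-a)_+$, and put
$$
\Delta(\nu)=\nu\,\Phi(a_\nu).
$$
This function increases strictly from 0 to 1.

**Theorem 4.** *Assume (A1)–(A3). The probability that the estimator resists $O$ tends to one if*
$$
\Delta(\nu)<\gamma<\Delta(1-\nu).
$$
*It tends to zero if $\gamma<\Delta(\nu)$ or $\gamma>\Delta(1-\nu)$.*

Since $\Delta(\nu)\sim\nu/2$ as $\nu\to0$, each irrelevant covariate initially protects against two outliers. At $\nu=1/2$ we have $a_\nu\approx0.276$ and $\Delta(1/2)\approx0.304$. The choice $\gamma=\Delta(1/2)$ resists every fraction $\nu<1/2$.

Resistance concerns outliers that diverge on one scale, at positions unrelated to the design. It is weaker than a worst-case breakdown guarantee, which we do not claim.

## 4 Discussion

Irrelevant variance covariates have two effects, which appear as the two terms of (3). They add noise to the weights, and they make each weight decrease with its own residual. The second effect is strong enough to remove the need for a finite error variance, and it introduces no spurious stationary points.

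Our analysis keeps the number of relevant covariates fixed and uses the symmetry of the errors throughout. The irrelevant covariates are Gaussian and are chosen without reference to the response. Covariates admitted by a penalized fit depend on the residuals, so our constants should not be applied to them directly. The results are asymptotic, and we report no simulations.

## 5 Appendix

### 5.1 Technical Lemmata

Let $U,G,Z$ be the matrices with rows $u_i',g_i',z_i'$. We use the Hoeffding, Rosenthal and Hanson–Wright inequalities, and the standard bounds on extreme singular values (Vershynin, 2018).

**Lemma 1** (Kashin, 1977; Szarek, 1978). *Under (A3), for large $n$ and with probability at least $1-e^{-cn}$, every $d\in\ker G'$ satisfies $\|d\|_1\ge c\sqrt n\|d\|$.*

**Lemma 2** (Amelunxen et al., 2014, Theorem I and Proposition 2.4). *Let $\mathcal C\subset\mathbb R^n$ be a closed convex cone, and let $\operatorname{sdim}\mathcal C$ be the expected squared norm of the projection of a standard normal vector onto $\mathcal C$. Fix $\eta\in(0,1)$. Then $\mathbb P(\mathcal C\cap\ker G'\ne\{0\})$ is at most $\eta$ if $\operatorname{sdim}\mathcal C\le m-\sqrt{8n\log(4/\eta)}$, and at least $1-\eta$ if $\operatorname{sdim}\mathcal C\ge m+\sqrt{8n\log(4/\eta)}$.*

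**Lemma 3.** *Assume (A2). Let $\varphi$ be odd, bounded, positive on $(0,\infty)$, and continuously differentiable with bounded derivative. Then $\mathbb E\varphi'(\epsilon)>0$, and $\mathbb E\varphi(\mu+a\epsilon)$ has the sign of $\mu$ for every $a\ge0$.*

*Proof.* By Khinchine's representation, $\epsilon$ is distributed as $RT$, where $R>0$ and $T$ is independent of $R$ and uniform on $[-1,1]$. Hence $\mathbb E\varphi'(\epsilon)=\mathbb E[\varphi(R)/R]$. For $a>0$ we have $\mathbb E\varphi(\mu+aT)=(2a)^{-1}\int_{|\mu-a|}^{|\mu+a|}\varphi$, which has the sign of $\mu$. ∎

**Lemma 4.** *There is $\eta>0$ such that, w.o.p., for all $\theta$ and all row sets $I$ with $|I|\ge(1-\eta)n$,*
$$
\|Z\|\le C\sqrt n,\qquad \|Z_I\theta\|\ge c\sqrt n\|\theta\|,\qquad \|Z\theta\|_1\ge cn\|\theta\|.
$$

*Proof.* The first bound is standard. Fix $I$ with $|I|\ge(1+\gamma)n/2$. Given $U$, the projection of $G_I$ off the column space of $U_I$ is, in an orthonormal basis, a Gaussian matrix with at least $|I|-t$ rows. With probability $1-e^{-cn}$, both this matrix and $U_I$ have smallest singular value at least $c\sqrt n$. Then $\|Z_I\theta\|$ is at least $c\sqrt n\|\theta_g\|$, and also at least $c\sqrt n\|\theta_u\|-C\sqrt n\|\theta_g\|$. Together these give the second bound for this $I$. The constants do not depend on $\eta$, so a union bound over $I$ applies when $\eta$ is small.

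For the third bound, delete the $\lfloor\eta n\rfloor$ coordinates of $Z\theta$ that are largest in absolute value. Some remaining coordinate has size at least $c\|\theta\|$, and hence so does every deleted one. ∎

### 5.2 Outline of the proof of Theorem 1

Put $\tilde x_i=x_i/\sigma_i$, which has all moments finite, and let $\tilde X$ have rows $\tilde x_i'$. Put $\delta=\beta-\beta^\star$. In Sections 5.2–5.4 we write $\theta$ for $\theta-\theta^\star$. Up to a constant, (2) becomes
$$
L_r(\theta)=\sum_i z_i'\theta+r_i^2e^{-z_i'\theta},\qquad r=\epsilon-\tilde X\delta .
$$
For any vector $r$ and a minimizer $\hat\theta$ of $L_r$, define
$$
v_i=z_i'\hat\theta,\qquad w_i=e^{-v_i},\qquad \psi_i=w_ir_i,\qquad D_i=w_ir_i^2,
$$
and set $H=Z'\operatorname{diag}(D)Z$ and $Q=ZH^{-1}Z'$. The first-order condition is
$$
Z'(D-\mathbf 1)=0, \tag{10}
$$
and its intercept coordinate gives $\sum_iD_i=n$.

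Thus $D-\mathbf 1$ lies in $\ker G'$ and has $\ell_1$ norm at most $2n$, whatever the residuals are. By Lemma 1 it cannot concentrate on a few observations. This is the source of robustness.

We turn this fact into bounds on each weight, uniformly in $\delta$. The weights depend only on the absolute residuals, so we can then average over the signs. That excludes stationary points away from $\delta=0$. Near $\delta=0$, a leave-one-out calculation identifies the score and the Hessian.

### 5.3 Proof of Proposition 1 and Theorem 1

#### 5.3.1 Bounds on the variance fit

Call $r$ *regular* if $\sum_i(\log r_i^2)^2\le C_0n$, where $C_0$ is a large fixed constant.

**Lemma 5.** *On the events of Lemmas 1 and 4, let $r$ be regular. Then $L_r$ has a unique minimizer, and $\|\hat\theta\|\le C$. On each fixed ball, $\nabla^2L_r\succeq cnI$. The Hessian bound persists if one summand is removed, or if $r$ changes by $o(1)$ in the maximum norm.*

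*Proof.* Each summand is strictly convex and coercive in $z_i'\theta$, and $Z$ is injective. So the minimizer exists and is unique. By (10) and Lemma 1, $\|D-\mathbf 1\|\le C\sqrt n$. Since $\sum_i(D_i-1)v_i=0$ and $v_i=\log r_i^2-\log D_i$,
$$
\sum_i(D_i-1)\log D_i=\sum_i(D_i-1)\log r_i^2\le Cn .
$$
The inequality $(a-1)\log a\ge\frac12|\log a|-1$ now gives $\sum_i|\log D_i|\le Cn$. Hence $\|Z\hat\theta\|_1\le Cn$, and Lemma 4 bounds $\hat\theta$.

For $\theta$ in a fixed ball, all but $\eta n/2$ indices satisfy $|z_i'\theta|+|\log r_i^2|\le C$. Keep only these indices in the Hessian and apply Lemma 4. The same argument covers the two modifications. ∎

To treat all values of $\delta$ together, let $\omega=(\omega_0,\omega_1)\in[0,1]\times\mathbb R^s$ be a unit vector, and put
$$
r_i(\omega)=\omega_0\epsilon_i+\tilde x_i'\omega_1 .
$$

**Lemma 6.** *For each $\omega$, with bounds uniform in $\omega$, the vector $r(\omega)$ is regular w.o.p., and*
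$$
w_i+D_i+|\psi_i|+\frac1{w_i(1+r_i^2)}=\tilde O(1). \tag{11}
$$

*Proof.* We first show that $\mathbb P(|r_i|\le\tau)\le C\tau^c$ for $\tau\le1/2$. If $\omega_0\ge\sqrt\tau$, this follows from the bounded density of $\epsilon_i$. Otherwise $\|\omega_1\|\ge1/2$. The three conditions $|r_i|\le\tau$, $|\epsilon_i|\le\tau^{-1/4}$ and $\sigma_i\le\tau^{-1/8}$ then imply $|x_i'\omega_1|\le2\tau^{1/8}$, and (A1) and (A2) give the claim. Also $\mathbb E|r_i|^c\le C$. So $\log r_i^2$ is uniformly sub-exponential, and regularity follows from Rosenthal's inequality.

Let a superscript $(i)$ denote the fit without observation $i$, and put $\zeta_i=z_i'\hat\theta^{(i)}$. The vector $\hat\theta^{(i)}$ is bounded w.o.p. and independent of the sub-Gaussian vector $z_i$. Hence $e^{|\zeta_i|}=\tilde O(1)$.

Let $\bar H_i\succeq cnI$ be the average of $\nabla^2L_r^{(i)}$ along the segment from $\hat\theta^{(i)}$ to $\hat\theta$. Subtracting the two first-order conditions gives
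$$
\hat\theta-\hat\theta^{(i)}=(D_i-1)\bar H_i^{-1}z_i,\qquad v_i=\zeta_i+\lambda_i(D_i-1), \tag{12}
$$
where $\lambda_i=z_i'\bar H_i^{-1}z_i\in(0,C]$.

We also need a lower bound on $\lambda_i$. Put $d_i=D_i-1$, and $d_j=D_j-D_j^{(i)}$ for $j\ne i$. Then $Z'd=0$. Taking the inner product of this identity with $\hat\theta-\hat\theta^{(i)}$ yields
$$
\lambda_id_i^2=\sum_{j\ne i}d_j\log\frac{D_j}{D_j^{(i)}}\ge\sum_{j\ne i}\frac{d_j^2}{D_j+D_j^{(i)}}\ge\frac{(\|d\|_1-|d_i|)^2}{2n}\ge cd_i^2 .
$$
The last two steps use the Cauchy–Schwarz inequality and Lemma 1.

By (12), $v_i\ge\zeta_i-C$, so $w_i=\tilde O(1)$. If $D_i\le1$, then $1/w_i\le e^{\zeta_i}$. If $D_i>1$, then $1/w_i<r_i^2$ and $c(D_i-1)\le\log r_i^2-\zeta_i$. Finally, $\psi_i^2=w_iD_i$. ∎

Write $\Lambda(\delta)=\min_\theta L_{\epsilon-\tilde X\delta}(\theta)$ and $S(\delta)=\sum_i\psi_i\tilde x_i$.

**Lemma 7.** *With probability tending to one, the fit exists and is unique for all $\omega$ simultaneously, with $\|\hat\theta\|\le C$ and $H\succeq cnI$. The supremum of the left side of (11) over $i$ and $\omega$ is $\tilde O_{\mathbb P}(1)$. With probability tending to one, $\Lambda$ is smooth and coercive on $\mathbb R^s$, and $\nabla\Lambda=-2S$.*

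*Proof.* For some $K_0$, we have $\max_i(|\epsilon_i|+\|\tilde x_i\|)\le n^{K_0}$ with probability tending to one. Take a net of the half-sphere with mesh $n^{-K}$ and polynomial size. Lemmas 5 and 6 hold at all its points.

Given $\omega$, evaluate $\nabla L_{r(\omega)}$ at the minimizer belonging to the nearest net point. Its norm is $O(n^{2+2K_0-K})$. By the Hessian bound of Lemma 5 and convexity, $L_{r(\omega)}$ has a unique minimizer, at distance $O(n^{1+2K_0-K})$. For large $K$, each of $r_i,v_i,\psi_i,D_i$ therefore differs from its value at the net point by at most $n^{-10}$. This proves the first two assertions.

Multiplying $r$ by $a>0$ only adds $2\log a$ to the fitted intercept. The choice $\omega=(1,-\delta)/\sqrt{1+\|\delta\|^2}$ thus gives the fit at every $\delta$, and
$$
\Lambda(\delta)=n\log(1+\|\delta\|^2)+O(n).
$$
Smoothness and the gradient formula follow from the implicit function theorem. ∎

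#### 5.3.2 There are no distant stationary points

**Lemma 8.** *With probability tending to one, $\delta'S(\delta)<0$ whenever $\|\delta\|\ge n^{-1/4}$.*

*Proof.* Put $\mu_i=\tilde x_i'\omega_1$, $\varphi(r)=r/(1+r^2)$ and $\Gamma(\omega)=\mathbb E[\mu_i\varphi(r_i)]$. The function $\Gamma$ is continuous, and by Lemma 3 it is positive when $\omega_1\ne0$. Near $\omega=(1,0)$,
$$
\Gamma(\omega)=\omega_1'J\omega_1\;\mathbb E\varphi'(\omega_0\epsilon)+O(\|\omega_1\|^3).
$$
Lemma 3 and compactness give $\Gamma(\omega)\ge c\|\omega_1\|^2$ on the whole half-sphere.

Fix a point of the net in Lemma 7. Condition on the covariates and on $|r_1|,\dots,|r_n|$, which determines the weights. The signs of the $r_i$ are then independent. By symmetry and unimodality, each $\mu_i\operatorname{sgn}(r_i)$ has nonnegative conditional mean. By (11), w.o.p. the numbers
$$
B_i=|\psi_i|-n^{-1/10}|\varphi(r_i)|
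$$
all lie in $[0,n^{1/20}]$. They are also fixed by the conditioning. Write
$$
\sum_i\mu_i\psi_i=n^{-1/10}\sum_i\mu_i\varphi(r_i)+\sum_iB_i\mu_i\operatorname{sgn}(r_i).
$$
Apply Rosenthal's inequality unconditionally to the first sum, and Hoeffding's inequality conditionally to the second. This gives, w.o.p.,
$$
\sum_i\mu_i\psi_i\ge cn^{9/10}\|\omega_1\|^2-2n^{3/5}\|\omega_1\| .
$$
For large $n$ the right side exceeds 1 when $\|\omega_1\|\ge n^{-1/4}/2$. Moving off the net changes the left side by $o(1)$. For the $\omega$ that corresponds to $\delta$, the left side equals $-\delta'S(\delta)$. ∎

#### 5.3.3 The fit at the true mean

**Lemma 9.** *System (4) has a unique solution. At $\delta=0$, we have $\hat\theta_u\to(b,0,\dots,0)$ and $\|\hat\theta_g\|\to\alpha$ in probability. If $P$ is a polynomial and $f(x_i,u_i)$ has all moments finite, then in probability*
$$
\frac1n\sum_if(x_i,u_i)P(v_i,w_i,D_i,Q_{ii})\to\mathbb Ef\cdot\mathbb EP\Big(v,w,D,\frac\lambda{1+\lambda D}\Big). \tag{13}
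$$

*Proof. Step 1: the $\lambda_i$ are nearly equal.* Put $\hat\lambda=\operatorname{tr}H^{-1}$. Since $H\succeq cnI$ and $\operatorname{tr}H=\sum_iD_i\|z_i\|^2\le Cn^2$, we have $c\le\hat\lambda\le C$ w.o.p.

By (11) and (12), $\|\hat\theta-\hat\theta^{(i)}\|=\tilde O(n^{-1/2})$. Along the segment between these two points, the $j$th curvature $\epsilon_j^2e^{-z_j'\theta}$ lies between $D_j$ and $D_j^{(i)}$. Moreover,
$$
|D_j-D_j^{(i)}|\le\max(D_j,D_j^{(i)})\,|z_j'(\hat\theta-\hat\theta^{(i)})|.
$$
Let $\tilde H$ be either $\bar H_i$ or $H-D_iz_iz_i'$. It follows that $\tilde H=\sum_{j\ne i}\tilde D_jz_jz_j'$ with $\|\tilde D-D^{(i)}\|=\tilde O(1)$.

The matrix $R_i=(H^{(i)})^{-1}$ is independent of $z_i$ and has norm $O(1/n)$ w.o.p. The resolvent identity gives
$$
|z_i'(\tilde H^{-1}-R_i)z_i|\le\max_{j\ne i}|z_j'R_iz_i|\cdot\|\tilde D-D^{(i)}\|\cdot\|Z\tilde H^{-1}z_i\|=\tilde O(n^{-1/2}).
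$$
It also gives
$$
|\hat\lambda-\operatorname{tr}R_i|\le\frac Cn\Big(D_i+\sum_{j\ne i}|D_j-D_j^{(i)}|\Big)=\tilde O(n^{-1/2}).
$$
By the Hanson–Wright inequality applied to $g_i$, we have $z_i'R_iz_i=\operatorname{tr}R_i+\tilde O(n^{-1/2})$. The terms involving $u_i$ are absorbed in the error because $t$ is fixed. With the Sherman–Morrison formula, we conclude that
$$
\lambda_i=\hat\lambda+\tilde O(n^{-1/2}),\qquad Q_{ii}=\frac{\hat\lambda}{1+\hat\lambda D_i}+\tilde O(n^{-1/2}). \tag{14}
$$

*Step 2: averaging.* In this step and the next, $\lambda$ is a free variable. For $\lambda\in[c,C]$, the root of (3) satisfies
$$
e^{-\mathsf v}\le Ce^{|\zeta|},\qquad r^2e^{-\mathsf v}\le C(1+|\zeta|+|\log r^2|),\qquad |\partial_\zeta\mathsf v|+|\partial_\lambda\mathsf v|\le C. \tag{15}
$$
The first two bounds follow as in Lemma 6, and the third by implicit differentiation.

For $\pi=(\theta,\lambda)$, let $F_i(\pi)$ be $f(x_i,u_i)P(v,w,D,\lambda/(1+\lambda D))$ evaluated at $\epsilon=\epsilon_i$ and $v=\mathsf v(\epsilon_i,z_i'\theta,\lambda)$. Let $\bar F(\pi)$ be its expectation for non-random $\pi$. On the set $\{\|\theta\|\le C,\ c\le\lambda\le C\}$, the map $\pi\mapsto F_i(\pi)$ is bounded and Lipschitz into $L^2$, uniformly in $n$. This follows from (15) and Hölder's inequality.

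Let $\hat\pi=(\hat\theta,\hat\lambda)$, and let $\pi^{(i)},\pi^{(ij)}$ be its versions with one and two observations removed. Replace any of these by a fixed point of the set above if it is undefined or lies outside. Step 1 shows that $\|\hat\pi-\pi^{(i)}\|$ and $\|\pi^{(i)}-\pi^{(ij)}\|$ are $\tilde O(n^{-1/2})$. By (12) and (14), the $i$th summand in (13) is $F_i(\pi^{(i)})+\tilde O(n^{-1/2})$.

Put $\xi_i=F_i(\pi^{(i)})-\bar F(\pi^{(i)})$. Observation $i$ is independent of the pair $(\pi^{(i)},\pi^{(ij)})$. Replacing $\pi^{(i)}$ by $\pi^{(ij)}$ therefore changes $\xi_i$ by $o(1)$ in $L^2$. After this replacement and its counterpart for $j$, the variables $\xi_i$ and $\xi_j$ are conditionally independent and centered. Hence $\mathbb E\xi_i\xi_j\to0$ for $i\ne j$, and the left side of (13) equals $\bar F(\hat\pi)+o_{\mathbb P}(1)$.

*Step 3: the limiting equations.* The value $\bar F(\pi)$ is a continuous function of $(\theta_u,\alpha,\lambda)$, where $\alpha=\|\theta_g\|$, and this function does not depend on $n$. We have three exact identities:
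$$
\sum_i(D_i-1)u_i=0,\qquad\sum_i(D_i-1)v_i=0,\qquad\sum_iD_iQ_{ii}=t+m .
$$
So $(\hat\theta_u,\|\hat\theta_g\|,\hat\lambda)$ solves, up to $o_{\mathbb P}(1)$, the system
$$
\mathbb E[(D-1)u]=0,\qquad\mathbb E[(D-1)v]=0,\qquad\mathbb E\frac{\lambda D}{1+\lambda D}=\gamma, \tag{16}
$$
in which $v=\mathsf v(\epsilon,u'\theta_u+\alpha N,\lambda)$ and $D=\epsilon^2e^{-v}$. By compactness, (16) has an exact solution with $\alpha\ge0$ and $\lambda>0$.

Put $d=\lambda(1-D)$, so that $v=u'\theta_u+\alpha N-d$. Gaussian integration by parts and the third equation give $\mathbb E[Nd]=\alpha\gamma$. Given the first and third equations, the second is therefore equivalent to $\mathbb Ed^2=\gamma\alpha^2$. If $\alpha=0$, then $D=1$ and $\log\epsilon^2=u'\theta_u$, which is impossible. Thus $\alpha>0$.

Now take two solutions, defined on the same $(\epsilon,u,N)$. By the Cauchy–Schwarz inequality,
$$
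\mathbb E[d_1v_2]=\alpha_1\alpha_2\gamma-\mathbb E[d_1d_2]\ge0 .
$$
Likewise $\mathbb E[d_2v_1]\ge0$, while $\mathbb E[d_1v_1]=\mathbb E[d_2v_2]=0$. These four relations give $\mathbb E[(D_1-D_2)(v_1-v_2)]\ge0$. The integrand is negative wherever $v_1\ne v_2$ and $\epsilon\ne0$, so $v_1=v_2$ almost surely. The third equation then determines $\lambda$, and (3) determines $\theta_u$ and $\alpha$. So (16) has exactly one solution, and the approximate solutions converge to it.

When $x=u=1$, system (16) is system (4), which therefore has a unique solution. For general $u$, independence shows that this solution, with $\theta_u=(b,0,\dots,0)$, solves (16). All the assertions follow. ∎

*Proof of Proposition 1.* Existence and uniqueness are in Lemma 9, and (15) makes all the expectations finite. Differentiating (3) gives
$$
\partial_\epsilon\psi=w\,\frac{1-\lambda D}{1+\lambda D}.
$$
Lemma 3, applied for each value of $N$, shows that $A=\mathbb E\partial_\epsilon\psi>0$. The inequality $A<\mathbb Ew$ is immediate from (5). ∎

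#### 5.3.4 The Hessian near the true mean

**Lemma 10.** *Uniformly over $\|\delta\|\le n^{-1/4}$, in probability,*
$$
\frac1{2n}\nabla^2\Lambda\to AJ,\qquad\frac1n\sum_iw_i\tilde x_i\tilde x_i'\to(\mathbb Ew)J,\qquad\frac1n\sum_i\psi_i^2\tilde x_i\tilde x_i'\to(\mathbb E\psi^2)J .
$$

*Proof.* Let $W=\operatorname{diag}(w)$ and $\Psi=\operatorname{diag}(\psi)$. Implicit differentiation of (10) gives
$$
\frac{\partial v}{\partial\delta}=-2Q\Psi\tilde X,\qquad\tfrac12\nabla^2\Lambda=\tilde X'(W-2\Psi Q\Psi)\tilde X .
$$
Coordinatewise,
$$
\mathrm dw=-w\,\mathrm dv,\qquad \mathrm d\psi=w\,\mathrm dr-\psi\,\mathrm dv,\qquad \mathrm dD=2\psi\,\mathrm dr-D\,\mathrm dv.
$$
Lemmas 4 and 7 give $\|Q\|\le C$. Using a subscript for the value of $\delta$, we obtain uniformly on the ball
$$
\|v_\delta-v_0\|+\|w_\delta-w_0\|+\|\psi_\delta-\psi_0\|+\|D_\delta-D_0\|\le\tilde O_{\mathbb P}(\sqrt n)\,\|\delta\| . \tag{17}
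$$
With Lemma 9 and $\psi^2=wD$, this proves the second and third limits.

For the first limit, fix $a\in\mathbb R^s$ and put $\chi=\Psi\tilde Xa$. By (17), replacing $\chi_\delta$ with $\chi_0$ changes $\chi_\delta'Q_\delta\chi_\delta$ by $\tilde O_{\mathbb P}(n^{3/4})$.

Condition on the covariates and on all the $|\epsilon_i|$. Then $Q_0$ is fixed, and the entries of $\chi_0$ have fixed magnitudes and independent fair signs. Hoeffding's inequality gives $\|Q_0\chi_0\|_\infty=\tilde O(1)$. Since $Q_\delta-Q_0=Q_0\operatorname{diag}(D_0-D_\delta)Q_\delta$,
$$
|\chi_0'(Q_\delta-Q_0)\chi_0|\le\|Q_0\chi_0\|_\infty\,\|D_\delta-D_0\|\,\|Q_\delta\chi_0\|=\tilde O_{\mathbb P}(n^{3/4}).
$$
The off-diagonal part of $\chi_0'Q_0\chi_0$ has conditional mean zero and conditional variance $\tilde O(n)$. Therefore
$$
\frac1{2n}a'\nabla^2\Lambda(\delta)a=\frac1n\sum_iw_i(1-2D_iQ_{ii})(\tilde x_i'a)^2+o_{\mathbb P}(1),
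$$
with the right side evaluated at $\delta=0$. By Lemma 9 it tends to $A\,a'Ja$. Polarization finishes the proof. ∎

#### 5.3.5 Conclusion

By Lemmas 7, 8 and 10, with probability tending to one, $\Lambda$ is coercive, has no stationary point outside the ball of radius $n^{-1/4}$, and is strictly convex on that ball. It thus has exactly one stationary point $\hat\delta$, which is its minimizer. Since $\ell$ is convex in $\theta$, the stationary points of $\ell$ correspond to those of $\Lambda$.

One cycle is the continuous map
$$
\delta\mapsto\delta+(\tilde X'W\tilde X)^{-1}S(\delta). \tag{18}
$$
It strictly decreases $\Lambda$ unless $S(\delta)=0$. Every orbit is therefore bounded, and each of its limit points is stationary. So every orbit converges to $\hat\delta$.

Lemma 10 and $S(\hat\delta)=0$ give
$$
\sqrt n\,\hat\delta=\{AJ+o_{\mathbb P}(1)\}^{-1}\frac1{\sqrt n}\sum_i\operatorname{sgn}(\epsilon_i)\,|\psi_i|\,\tilde x_i, \tag{19}
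$$
with $\psi_i$ evaluated at $\delta=0$. Given the covariates and the $|\epsilon_i|$, the summands are independent, centered and of size $\tilde O(1)$. Their average covariance tends to $(\mathbb E\psi^2)J$. The Lindeberg theorem proves (6).

The limits for $\hat\theta$ follow from Lemmas 4 and 9 together with (17). The consistency of the covariance estimate follows from Lemma 10. ∎

### 5.4 Proof of Corollary 1 and Theorem 2

*Corollary 1.* At the padded point, the derivative of $\ell$ in a new coordinate $j$ is $-2\sum_i\psi_i(\hat\delta)x_{ij}/\sigma_i$. By Hoeffding's inequality at $\delta=0$ and by (17), this is $\tilde O_{\mathbb P}(\sqrt n)$ uniformly in $j$. With probability tending to one it is smaller in size than $2n^{1-a}$, the slope of the penalty near zero. By continuity this remains true in a neighborhood, where setting the new coordinates to zero cannot increase the objective. In the remaining coordinates the penalty is locally constant, and $(\hat\beta,\hat\theta)$ minimizes $\ell$. ∎

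*Theorem 2.* If $\delta^{(k)}=O_{\mathbb P}(n^{-1/2})$, then (18) and Lemma 10 give
$$
\delta^{(k+1)}-\hat\delta=\{qI+o_{\mathbb P}(1)\}(\delta^{(k)}-\hat\delta).
$$
Induction proves (7).

Let $\Sigma=\mathbb Ex_ix_i'$. Ordinary least squares satisfies $\sqrt n\,\delta^{(0)}=\Sigma^{-1}n^{-1/2}\sum_i\sigma_i\epsilon_ix_i+o_{\mathbb P}(1)$. The conditional Lindeberg theorem applies jointly to this sum and to the sum in (19). By Lemma 9, their conditional cross-covariance $n^{-1}\sum_iD_ix_ix_i'$ tends to $\Sigma$. The two estimators thus have asymptotic cross-covariance $J^{-1}/A$, which proves (8).

For standard Gaussian errors, integration by parts gives $A=\mathbb E[\epsilon\psi]=\mathbb ED=1$. Hence $V=1+\mathbb E(\psi-\epsilon)^2$. This exceeds 1, since $v\equiv0$ is incompatible with (3). Formula (9) follows, and
$$
q^{-k}(VJ^{-1}-\Omega_k)\to2(V-1)J^{-1}\qquad\text{as }k\to\infty,
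$$
which is positive definite. ∎

### 5.5 Proof of Theorem 3

All limits are as $\gamma\to0$. By (3) and (16), $b=\mathbb Ev=\mathbb E[Dv]$, where $v=\log(\epsilon^2/D)$. Two applications of Jensen's inequality give
$$
\mathbb E\log\epsilon^2\le\mathbb E\log\epsilon^2-\mathbb E\log D=b=\mathbb E[D\log(\epsilon^2/D)]\le0 .
$$
So $b$ and $\mathbb E\log D$ are bounded. Since $\mathbb ED=1$, so are $\mathbb E|\log D|$ and $\mathbb E|v|$. In particular $\mathbb P(D\ge c)\ge1/2$, and the second equation of (4) forces $\lambda\to0$. Equation (3) then shows that $\alpha$ is bounded.

Put $\Xi=e^{-\alpha N-\alpha^2/2}$ and $\tau=e^{\lambda-b+\alpha^2/2}$. Then $\mathbb E\Xi=1$, and
$$
w=\tau\Xi e^{-\lambda D},\qquad De^{\lambda D}=\tau\Xi\epsilon^2\le Y:=C\epsilon^2e^{C|N|}.
$$
Thus $D\le Y$ and $\lambda D^2\le\min(Y,\lambda Y^2)$. Write $K=\mathbb ED^2$. Dominated convergence gives $\lambda K\to0$, and (4) gives
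$$
\lambda/\gamma\to1,\qquad\alpha^2\sim\gamma(K-1)\to0 .
$$
Next, $1=\tau\,\mathbb E[\Xi\epsilon^2e^{-\lambda D}]$ implies $\tau\to1$. So $w\to1$ and $D\to\epsilon^2$ pointwise, and both $A$ and $V$ tend to 1. Also $K\to\kappa$, by dominated convergence if $\kappa<\infty$ and by Fatou's lemma otherwise.

Expanding to first order in $\lambda D$, with $Ye^{C|N|}$ as a dominating function, gives
$$
\mathbb Ew/\tau=1-\gamma+o(\gamma),\qquad A/\tau=1-3\gamma+o(\gamma).
$$
Hence $q=2\gamma+o(\gamma)$. Furthermore,
$$
\mathbb E\psi^2/\tau^2=e^{\alpha^2}-\mathcal R,\qquad\mathcal R=\mathbb E[\epsilon^2\Xi^2(1-e^{-2\lambda D})]=\frac2\tau\,\mathbb E[\Xi D\sinh(\lambda D)] .
$$

If $\kappa<\infty$, dominated convergence in the first expression for $\mathcal R$ gives $\mathcal R=2\kappa\gamma+o(\gamma)$. Then
$$
V=1+\{(\kappa-1)-2\kappa+6\}\gamma+o(\gamma)=1+(5-\kappa)\gamma+o(\gamma).
$$

If $\kappa=\infty$, we use the second expression. For fixed $\epsilon$, the variable $D$ increases with $\Xi$, so $\mathbb E[\Xi D^2]\ge K$ and $\mathcal R\ge2\lambda K/\tau$. Hence $V\le1-(1-o(1))K\gamma+O(\gamma)$, where $K\to\infty$.

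The assertion about $\Omega_k$ follows from (8), because $q=O(\gamma)$ and $A,V\to1$. ∎

### 5.6 Proof of Theorem 4

Let $\bar z=n^{-1}\sum_iz_i$, and let $\mathcal K_B$ be the convex cone generated by $\{z_i:i\in B\}$. Put
$$
\mathcal P=\{D\in[0,\infty)^n:Z'(D-\mathbf 1)=0\}.
$$
This is a compact polytope. It contains a vector supported in $B$ exactly when $\bar z\in\mathcal K_B$.

**Lemma 11.** *Let $B$ be non-random with $|B|/n\to\nu\in(0,1)$. If $\gamma>\Delta(\nu)$, then $\bar z\notin\mathcal K_B$ w.o.p. If $\gamma<\Delta(\nu)$, then $\bar z$ is interior to $\mathcal K_B$ w.o.p.*

*Proof.* Let $\mathcal C$ be the cone of vectors $d\in\ker U'$ that are constant off $B$ and at least that constant on $B$. For a nonzero such vector the constant is negative, because $\sum_id_i=0$. Scaling it to $-1$ shows that $\bar z\in\mathcal K_B$ if and only if $\mathcal C\cap\ker G'\ne\{0\}$.

To find $\operatorname{sdim}\mathcal C$, take a standard normal vector $\xi$ and write $a=a_\nu$. Put $d_i=\max(\xi_i,-a)$ on $B$ and $d_i=-a$ off $B$. By the definition of $a_\nu$, w.o.p. both $U'd$ and $\sum_i(\xi_i-d_i)$ are $o(n)$. Gaussian integration by parts gives $\xi'd/n=\Delta(\nu)+o(1)$ w.o.p. The same holds for $\|d\|^2/n$, since $d'(\xi-d)=-a\sum_i(\xi_i-d_i)$.

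The vector $d$ is within $o(\sqrt n)$ of $\mathcal C$. Indeed, for large $C$, the rows $u_i$ with $i\in B$, $\xi_i>0$ and $\|u_i\|\le C$ have Gram matrix at least $cnI$. We can therefore enforce $U'd=0$ by changing each of these coordinates by $o(1)$, which keeps them above $-a$.

The vector $\xi-d$ is within $o(\sqrt n)$ of the polar cone. That cone contains every vector that sums to zero and is nonpositive on $B$, so it suffices to add a constant of size $o(1)$ off $B$.

The first approximation bounds the norm of the projection of $\xi$ onto $\mathcal C$ below by $\xi'd/\|d\|-o(\sqrt n)$. The second bounds it above by $\|d\|+o(\sqrt n)$. Taking expectations given $U$, we get $\operatorname{sdim}\mathcal C=n\Delta(\nu)+o(n)$ w.o.p. Lemma 2 with $\eta=e^{-\sqrt n}$ now decides whether $\bar z\in\mathcal K_B$.

It remains to exclude the boundary when $\gamma<\Delta(\nu)$. Then $\gamma<\nu$, so $\mathcal K_B$ has full dimension w.o.p. Let $\theta$ be the inward unit normal of one of its finitely many facets. If $\theta_g\ne0$, then $\bar z'\theta\ne0$ almost surely, because the $g_i$ off $B$ are independent of $\mathcal K_B$. If $\theta_g=0$, then $\bar z'\theta=|B|^{-1}\sum_{i\in B}|u_i'\theta_u|+o(1)>0$ w.o.p., uniformly in $\theta_u$. ∎

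From now on we fix the data and let $M\to\infty$. Constants may depend on the data and on $h$. Put $I=O^c$, $r_i(\beta)=y_i-x_i'\beta$ and $\Lambda(\beta)=\inf_\theta\ell(\beta,\theta)$. Fenchel duality gives, with $0\log0=0$,
$$
\Lambda(\beta)=\max_{D\in\mathcal P}\sum_iD_i\{1+\log r_i(\beta)^2-\log D_i\}. \tag{20}
$$

**The case $\Delta(\nu)<\gamma<\Delta(1-\nu)$.** By Lemma 11 and a union bound, two things hold with probability tending to one. First, $\bar z\notin\mathcal K_O$, so by compactness $\sum_{i\in I}D_i\ge c_1>0$ on $\mathcal P$. Second, $\bar z$ is interior to $\mathcal K_{I\setminus F}$ for every set $F$ of at most $s$ indices.

Almost surely, any $s$ of the $x_i$ are linearly independent, and so are any $s+1$ of the vectors $(y_i,x_i)$ with $i\in I$. Hence, for every $\beta$, all but at most $s$ of the residuals in $I$ have size at least $c(1+\|\beta\|)$. By (20),
$$
\Lambda(\beta)\ge2n\log(1+\|\beta\|)-C,\qquad\Lambda(0)\le2(n-c_1)\log M+C. \tag{21}
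$$
We also have
$$
\ell(\beta,\theta)\ge\min_F\Big\{n\bar z'\theta+c\sum_{i\in I\setminus F}e^{-z_i'\theta}\Big\},
$$
and the right side is coercive in $\theta$ by the interior condition. So $\ell$ attains its minimum. By (21) every minimizer has $\|\beta\|=o(M)$, and thus $r_i(\beta)=Mh_i(1+o(1))$ on $O$.

Given a minimizer $\beta$, let $\beta^\circ$ interpolate the $s$ observations in $I$ with the smallest $|r_i(\beta)|$. There are only finitely many possible values of $\beta^\circ$. Therefore
$$
|r_i(\beta^\circ)|\le\frac{C\,|r_i(\beta)|}{1+\|\beta\|}\qquad\text{for all }i\in I .
$$
If $\|\beta\|\ge2C$, then (20) gives $\Lambda(\beta^\circ)\le\Lambda(\beta)-2c_1\log2+o(1)$. This contradicts minimality for large $M$, so the minimizers stay bounded.

For the two remaining cases, take $h_i=x_i'a$ with a fixed $a\ne0$. These values are almost surely nonzero.

**The case $\gamma>\Delta(1-\nu)$.** By Lemma 11, w.o.p. every $D\in\mathcal P$ puts mass on $O$. At $\beta=Ma$ all residuals in $O$ vanish, so (20) equals $-\infty$. No minimizer exists.

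**The case $\gamma<\Delta(\nu)$.** By Lemma 11, w.o.p. $\bar z$ is interior to $\mathcal K_O$. Suppose that minimizers exist and stay bounded along a sequence $M\to\infty$. The rescaled residuals $r_i/M$ tend to $h_i$ on $O$ and to 0 on $I$. Their variance objective converges pointwise to
$$
n\bar z'\theta+\sum_{i\in O}h_i^2e^{-z_i'\theta},
$$
which is strictly convex and coercive. By convexity the minimizers converge, so the rescaled weights have positive limits $w_i$. The normal equations for $\beta$ become $\sum_{i\in O}w_ih_ix_i=0$ in the limit. Taking the inner product with $a$ gives $\sum_{i\in O}w_ih_i^2=0$, a contradiction. ∎
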